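# The number of nonnegative solutions of random sparse multilinear systems with nonsingular $\mathcal M$-tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilinear system with a nonsingular $\mathcal M$-tensor and a nonnegative right-hand side can have exponentially many nonnegative solutions. We ask how many it has when the tensor is random and sparse. We find a sharp threshold for the number of nonzero entries of the right-hand side, above which the solution is unique with high probability. Below the threshold, the number of solutions converges in distribution to an explicit mixed compound Poisson law with finite mean. The solutions have three possible levels of sparsity, and the middle level contains neither the minimal nor the maximal solution. With high probability, the nonnegativity preserving algorithm of Bai, He, Ling and Zhou converges to the densest solution from every positive starting point.

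## 1 Introduction

Fix $m\ge3$, and put $d=m-1$ and $[n]=\{1,\dots,n\}$. For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, and for $x\in\mathbb R^n$, write
$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].$$
Let $\mathcal I$ be the identity tensor and $\rho(\cdot)$ the spectral radius.

**Definition 1.1 ([4]).** $\mathcal A$ is a *nonsingular $\mathcal M$-tensor* if $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s>\rho(\mathcal B)$.

For such a tensor, let $N$ be the number of nonnegative solutions of
$$\mathcal Ax^{d}=b,\qquad b\ge0. \tag{1.1}$$
If $b>0$, there is a unique positive solution [5]. If $b$ has zero entries, a nonnegative solution exists but need not be unique [6]. There is always a minimal one, which is the sparsest [12], and a maximal one [10]. Guo [7] showed how to compute both. The following variant of examples in [6, 7] shows how many others there can be.

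**Example 1.1.** Consider $x_i^d=1$ for $1\le i\le k$ and $x_i^d-x_i^{d-1}x_1=0$ for $i>k$. The coefficient tensor is a nonsingular $\mathcal M$-tensor. Each $x_i$ with $i>k$ can be $0$ or $1$, so $N=2^{n-k}$.

Bai, He, Ling and Zhou [2] designed a nonnegativity preserving algorithm (NPA) for (1.1). They tested it on random sparse $\mathcal B$ and sparse $b$, and classified the computed solutions by their numbers of zeros. This suggests a question about the test problems themselves: *how many nonnegative solutions does a random sparse system have, and how sparse are they?*

Let each entry of $\mathcal B$ be nonzero independently with probability $p$, and let $b$ have $k$ nonzero entries. Theorems 3.1 and 4.1 answer the question for every order $m$. For $m=3$, with $k\to\infty$, $n^2p\to\infty$ and $knp\to\kappa$, they give the following.

- If $\kappa>1/4$, then $N=1$ with probability tending to one.
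- If $\kappa<1/4$, then $\mathbb EN\to1+2/\sqrt{1-4\kappa}$, and $N$ has an explicit limit law on $\{2,3,\dots\}$. With probability tending to one, the maximal solution has $n-o(n)$ nonzero entries and every other solution has $(1\pm\sqrt{1-4\kappa}+o(1))/(2np)$.
- If $\kappa=0$, the limit law is that of $2+\sum_{i=1}^Y2^{D_i}$. Here $Y,D_1,D_2,\dots$ are independent Poisson variables with $\mathbb EY=1-2q$ and $\mathbb ED_i=-\log(1-2q)$, where $q\approx0.2032$ solves $q=e^{2(q-1)}$.

We know of no earlier result on the typical value of $N$. The proof passes to the fixed points of a random Boolean network, and several ingredients have precedents in probability. The threshold for the *minimal* solution is of the type found for bootstrap percolation by Janson, Łuczak, Turova and Vallier [9], whose exploration argument we use. A Poisson cycle count with the mean of $D_i$ occurs in random automata [3]. Accounting for short cycles in a moment calculation is the idea behind small subgraph conditioning [8].

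The closest work is by Marcus, Turner, Bunin and Derrida [13]. For several Boolean networks on sparse random graphs, they calculate two moments of the number of fixed points and explain clusters of fixed points by short cycles. They obtain the full distribution in the frozen phase, where there is one cluster. Our middle level lies at an unstable point of the mean-field equation, where the number of clusters is itself random. The main work is to find the joint law of these clusters and the lowest one.

Section 2 collects the tools. Section 3 establishes the threshold, and Section 4 the limit law. Section 5 gives numerical values, and Section 6 concludes.

We write "whp" for "with probability tending to one as $n\to\infty$", $\triangle$ for symmetric difference, and $\mathrm{Po}(\mu;j)=e^{-\mu}\mu^j/j!$. The letters $c,C$ denote positive constants independent of $n$. Throughout, $K=\operatorname{supp}b$ and $k=|K|$.

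## 2 Preliminaries

**Theorem 2.1 ([4]).** A tensor $\mathcal A$ with nonpositive off-diagonal entries is a nonsingular $\mathcal M$-tensor if and only if $\mathcal Av^d>0$ for some $v>0$.

We call an element $(i_2,\dots,i_m)$ of $[n]^d$ a *tail*. Row $i$ has an *arc* at this tail if $\mathcal B_{ii_2\cdots i_m}>0$. Put
$$\Phi(S)=K\cup\{i:\text{row }i\text{ has an arc in }S^d\},$$
and call $S$ *fixed* if $\Phi(S)=S$. Within a fixed set $S$, write $i\to i'$ if row $i$ has an arc in $S^d$ whose tail contains $i'$. Call $S$ *anchored* if every element of $S\setminus K$ has a path to $K$.

The next lemma is only a tool. For the minimal solution, the description of the support goes back to [7, 11]. The path condition resembles that of [1].

**Lemma 2.1.**

(i) Let $x\ge0$ solve (1.1). If $y\ge0$, $\mathcal Ay^d\ge b$ and $\operatorname{supp}x\subseteq\operatorname{supp}y$, then $x\le y$.

(ii) The map $x\mapsto\operatorname{supp}x$ is a bijection from the nonnegative solutions of (1.1) to the anchored fixed sets.

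*Proof.* Let $x\ge0$ be a solution with support $S$. Since $sx_i^d=(\mathcal Bx^d)_i+b_i$, the set $S$ is fixed.

We claim that there is no nonempty $R\subseteq S\setminus K$ such that all arcs in $S^d$ of the rows of $R$ lie in $R^d$. Otherwise the vector $z$ equal to $x$ on $R$ and zero elsewhere satisfies $(\mathcal Az^d)_i=0$ on $R$. Scale $v$ from Theorem 2.1 so that $z\le v$, with equality at some $i\in R$. Then $0=(\mathcal Az^d)_i\ge(\mathcal Av^d)_i>0$, a contradiction. Applying the claim to the elements with no path to $K$ shows that $S$ is anchored.

For (i), suppose that $t=\max_{i\in S}x_i/y_i>1$, and let $R$ be the set of maximizers. For $i\in R$,
$$sx_i^d=(\mathcal Bx^d)_i+b_i\le t^d(\mathcal By^d)_i+b_i\le sx_i^d-(t^d-1)b_i .$$
Hence $b_i=0$, and equality forces all arcs of row $i$ in $S^d$ to lie in $R^d$. This contradicts the claim. Injectivity in (ii) follows from (i).

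Now let $S$ be fixed and anchored. Set $z_i=0$ outside $S$, and $z_i=\epsilon^{2-(2d)^{-h}}$ if $i\in S$ has distance $h$ to $K$, where $0<\epsilon<1$. If $h\ge1$, row $i$ contains a monomial whose value at $z$ is at least $\epsilon^{2d-(2d)^{1-h}}$, whereas $z_i^d=\epsilon^{2d-(2d)^{1-h}/2}$. So $\mathcal Az^d\le b$ for small $\epsilon$. Started at $z$, the iteration $x_i\mapsto(((\mathcal Bx^d)_i+b_i)/s)^{1/d}$ is nondecreasing, keeps the support $S$, and is bounded by a large multiple of $v$. Its limit is a solution with support $S$. ∎

We also need some standard estimates. From $j\log(j/\mu)-j+\mu\ge(\sqrt j-\sqrt\mu)^2$, Chernoff's bound and Stirling's formula,
$$\mathbb P(B=j)\le e^{-(\sqrt j-\sqrt\mu)^2},\qquad \mathrm{Po}(\mu;j)\le(1+j)^{-1/2}e^{-(\sqrt j-\sqrt\mu)^2}, \tag{2.1}$$
where $B$ is any binomial variable with mean $\mu$. The derivative of $v\mapsto\mathrm{Po}(v^2;j)$ is $2v^{-1}(j-v^2)\mathrm{Po}(v^2;j)$. Bounding it through (2.1) for $v\ge1$, and by $2(j+1)/j!$ for $v\le1$, gives
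$$|\mathrm{Po}(\mu;j)-\mathrm{Po}(\mu';j)|\le C(1+j)^{-1/2}|\sqrt\mu-\sqrt{\mu'}|. \tag{2.2}$$
The weights $(1+j)^{-1/2}$ have uniformly bounded sum when $\sqrt j$ ranges over a unit interval. Finally, Lagrange inversion gives the classical identity
$$\sum_{j\ge0}\mathrm{Po}(a+\beta j;j)=\frac1{1-\beta}\qquad(a\ge0,\ 0\le\beta<1). \tag{2.3}$$

## 3 Random Model and Threshold Analysis

**Model 3.1.** The set $K$ is given. Each entry of $\mathcal B$ is positive with probability $p=p(n)\in(0,1)$ and zero otherwise, independently. The positive values in $\mathcal B$ and $b$, and the shift $s>\rho(\mathcal B)$, are arbitrary. With $L=(np)^{-1/(d-1)}$, we assume
$$k\to\infty,\qquad n^dp\to\infty,\qquad k/L\to\kappa\in[0,\infty],\qquad \kappa\ne\kappa_c:=(d-1)d^{-d/(d-1)}.$$

**Remark 3.1.** The quantity $n^dp$ is the mean number of nonzero entries in a row. If $|S|=tL$, then $|\Phi(S)|$ is typically about $(\kappa+t^d)L$, which leads to the equation
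$$t=\kappa+t^d. \tag{3.1}$$
It has no nonnegative root if $\kappa>\kappa_c$, and two simple ones $t_-<t_+\le1$ if $\kappa<\kappa_c$. In the latter case we put
$$\alpha=dt_-^{d-1}<1,\qquad\lambda=dt_+^{d-1}>1 .$$

We first show that anchoring can be ignored.

**Lemma 3.1.** Uniformly in $S\supseteq K$, $\mathbb P(S\text{ is not anchored}\mid S\text{ is fixed})\to0$.

*Proof.* Let $\sigma=|S|$, and let $R$ be the set of elements of $S\setminus K$ with no path to $K$. An index $i\in S\setminus K$ belongs to $R$ exactly when all its arcs in $S^d$ lie in $R^d$. For a given set $R$ of size $h=x\sigma$, these events are conditionally independent. Their common probability $\pi$ is at most $x^d\le x^2$, since a uniformly chosen arc of a row in $S^d$ is uniform on $S^d$. Summing over the sets of size $h$ gives at most
$$\mathbb P(\mathrm{Bin}(\sigma-k,\pi)=h)\le\mathbb P(\mathrm{Bin}(\sigma,x^2)\ge x\sigma)\le e^{-\sigma[x\log(1/x)-(1-x)\log(1+x)]}.$$
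The ratio of the bracket to $x\log(1/x)$ is positive on $(0,1)$, with limits $1$ and $1-\log2$ at the ends. So the bound is at most $(h/\sigma)^{ch}$.

For $1\le h\le\sigma/2$ this is at most $\min\{1/2,h/k\}^{ch}$. For $\sigma/2<h\le\sigma-k$ it is at most $e^{-c(\sigma-h)/2}$. Both sums tend to zero as $k\to\infty$. ∎

**Lemma 3.2.**

(i) The expected number of fixed sets with $4L\le|S|\le n/2$ tends to $0$.

(ii) The expected number of fixed sets with $|S|>n/2$ tends to $1$. Whp there is exactly one such set $S$, it has $n-o(n)$ elements, and each row $i\in S\setminus K$ has an arc in $(S\setminus\{i\})^d$.

*Proof.* (i) The expected number of fixed sets of size $k+j$ is
$$\mathbb P\big(\mathrm{Bin}(n-k,\,1-(1-p)^{(k+j)^d})=j\big).$$
Put $x=(k+j)/n\le1/2$. Since $p(k+j)^d\ge4x$, the binomial mean is at least $(n-k)(1-e^{-4x})\ge\frac32(n-k)x$. Also $(n-k)x\ge\max\{j,(k+j)/2\}$. By (2.1), the probability is at most $e^{-c(k+j)}$, and we sum over $j$.

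(ii) Starting from $[n]$, repeatedly delete an index outside $K$ that has no arc in the $d$-th power of the current set. This ends at the largest fixed set. Fix $a\in(0,1/2)$ and put $h=\lceil an\rceil$. If $h$ indices are deleted, they form a set $R$ whose rows have no arc in $([n]\setminus R)^d$. This has probability at most $2^ne^{-ph(n-h)^d}\to0$.

Next condition on a given $S$ with $|S|>n/2$ being fixed. Let $A\subseteq S\setminus K$ have size $h\ge1$, with $|S\setminus A|\ge n/3$. Independently, each row of $A$ has no arc in $(S\setminus A)^d$ with probability at most
$$\frac{dhn^{d-1}p\,e^{-p(n/3)^d}}{1-e^{-p(n/2)^d}}=:\frac{\zeta h}{n},\qquad\text{where }\zeta\to0 .$$
The expected number of sets $A$ in which every row has this property is at most $\sum_{h\ge1}(e\zeta)^h=o(1)$. Every fixed set lies in the largest one, so the number $N_*$ of fixed sets with more than $n/2$ elements satisfies $\mathbb EN_*\le1+o(1)\mathbb EN_*$. Hence $\mathbb EN_*\to1$, and $N_*=1$ whp. The case $h=1$ gives the last assertion. ∎

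If $\kappa=\infty$, then $k\ge4L$ eventually, and Lemma 3.2 covers all fixed sets. In the remaining lemmas $\kappa<\infty$, so $L\to\infty$, $L=o(n)$ and $pL^{d-1}=1/n$. Call a set *small* if it has at most $4L$ elements.

Consider a tuple $(S_a)_{a\in\Omega}$ of small sets containing $K$, where the finite set $\Omega$ does not depend on $n$. The *type* of an index $i$ is $\tau(i)=\{a:i\in S_a\}$. The type of a tail is the intersection of the types of its entries. Row $i\notin K$ is *consistent* if the union of the types of its arcs is $\tau(i)$. All the $S_a$ are fixed exactly when all these rows are consistent.

For nonempty $\tau\subseteq\Omega$, let $j_\tau$ count the indices outside $K$ of type $\tau$, and let $w_\tau$ count the tails of type $\tau$. The union of the types of the arcs of a row is $\tau$ with probability
$$\pi_\tau=\sum_{\mathcal F:\,\bigcup\mathcal F=\tau}\ \prod_{\sigma\in\mathcal F}\big(1-(1-p)^{w_\sigma}\big)\prod_{\sigma\notin\mathcal F}(1-p)^{w_\sigma}=pw_\tau+O(L^2/n^2), \tag{3.2}$$
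where only nonempty types $\sigma$ occur. Therefore *the expected number of tuples of fixed sets with counts $\mathbf j$ is the multinomial probability of $\mathbf j$*, with $n-k$ trials and cell probabilities $\pi_\tau(\mathbf j)$.

Put $\varepsilon=(L/n+|k/L-\kappa|+L^{-1/2})^{1/2}$.

**Lemma 3.3.**

(i) Call a tuple of small fixed sets atypical if some nonempty subfamily has an intersection whose size, divided by $L$, is not within $\varepsilon$ of a nonnegative root of (3.1). The expected number of atypical tuples tends to $0$.

(ii) If $\kappa<\kappa_c$, then whp some fixed set has at most $(t_-+\varepsilon)L$ elements.

*Proof.* (i) The subfamily $\tau$ has an intersection of size $y=k+\sum_{\sigma\supseteq\tau}j_\sigma$. The corresponding marginal of the multinomial law is binomial, with mean $L((y/L)^d+O(L/n))$. The roots are simple, so in the atypical case this mean differs from $y-k$ by at least $c\varepsilon L$. By (2.1), each such $\mathbf j$ contributes at most $e^{-c\sqrt L}$. The number of vectors $\mathbf j$ is polynomial in $L$.

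(ii) Let $T_k=K$. Obtain $T_{y+1}$ from $T_y$ by adding the least element of $\Phi(T_y)\setminus T_y$. If there is none, add the least element outside $T_y$. Each step examines only new tails, so $|\Phi(T_y)|-k$ has law $\mathrm{Bin}(n-k,1-(1-p)^{y^d})$.

Take $y=\lfloor tL\rfloor$ with $t_-<t<t_+$. Then $|\Phi(T_y)|<y$ whp. Until the second rule is used, the current set is contained in its image. So that rule is used before size $y$, and at its first use the current set is fixed. Now apply (i). ∎

Let $\kappa<\kappa_c$. Call a fixed set *low* or *middle* if its size is within $\varepsilon L$ of $t_-L$ or $t_+L$, respectively. Two fixed sets are *close* if their sizes and the size of their intersection are all within $\varepsilon L$ of the same one of these numbers.

A *profile* is a family $(\xi_\tau)_{\emptyset\ne\tau\subseteq\Omega}$ of nonnegative numbers with
$$y_\tau:=\kappa+\sum_{\sigma\supseteq\tau}\xi_\sigma\in\{t_-,t_+\}\quad\text{for all }\tau .$$
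There are finitely many profiles. Put $\gamma_\tau=dy_\tau^{d-1}\in\{\alpha,\lambda\}$ and $\delta=\varepsilon^{1/(|\Omega|+1)}$. The *box* of a profile is
$$\{\mathbf j\ge0:\ |j_\tau-\xi_\tau L|\le\delta^{|\tau|}L\text{ for all }\tau\}.$$
By inclusion–exclusion, for large $n$ every tuple of small fixed sets that is not atypical has its counts in a box.

The next lemma allows a bounded modification, which Section 4 needs. Take a set $U\subseteq[n]\setminus K$ of fixed size, and prescribe the types of its elements. Let $V_\tau$ be the set of indices outside $U$ of type $\tau\ne\emptyset$. Let $W$ be a set of tails given by a fixed list of $d$-fold products. In each product, every factor is some $V_\tau$ or a singleton in $U$, and at least one is a singleton. Then $np|W|$ tends to a constant $\omega$, uniformly on a box.

**Lemma 3.4.** Fix a profile. Let $\Sigma$ be the expected number of tuples in its box, with the prescribed types on $U$, for which every row outside $K\cup U$ is consistent and has no arc in $W$. Then $\Sigma=O(1)$. If $\xi_\tau>0$ whenever $\gamma_\tau=\lambda$, then
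$$\Sigma\to e^{-\omega}\prod_\tau|1-\gamma_\tau|^{-1}.$$

*Proof.* **Step 1: the means.** Let $n'=n-k-|U|$, and let $j_\tau$ now count indices outside $K\cup U$. This moves the faces of the box, other than $j_\tau=0$, by $O(1)$, which does not affect the argument.

Avoiding $W$ has probability $(1-p)^{n'|W|}\to e^{-\omega}$. Conditionally on this event, we again have a multinomial probability, with $n'$ trials and with $w_\tau$ counting only tails outside $W$. Each $w_\tau$ is a polynomial of degree $d$ with nonnegative coefficients in $k$ and the $j_\sigma$, $\sigma\supseteq\tau$. Up to terms of lower degree,
$$\sum_{\sigma\supseteq\tau}w_\sigma=\Big(k+\sum_{\sigma\supseteq\tau}j_\sigma\Big)^d.$$

Put $\mu_\tau=n'\pi_\tau$ and $\partial_\sigma=\partial/\partial j_\sigma$. By (3.2), $\mu_\tau=npw_\tau+O(L^2/n)$ and $\partial_\sigma\mu_\tau=np\,\partial_\sigma w_\tau+O(L/n)$. Uniformly for real $\mathbf j$ in the box, we obtain:

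- (a) $\partial_\tau\mu_\tau=\gamma_\tau+o(1)$. Also $\partial_\sigma\mu_\tau=O(1)$, and $\partial_\sigma\mu_\tau=o(1)$ unless $\sigma\supseteq\tau$.
- (b) $\mu_\tau=\xi_\tau L+O(\delta^{|\tau|+1}L)$ when $j_\tau=\xi_\tau L$.
- (c) $j_\sigma|\partial_\sigma\mu_\tau|\le C\mu_\tau$.

Here (b) uses $y_\tau^d=y_\tau-\kappa$. For (c), differentiate each product in (3.2) logarithmically and use $j_\sigma\partial_\sigma w_{\sigma'}\le dw_{\sigma'}$.

**Step 2: localization.** Put $z_\tau=\sqrt{j_\tau}$ and $g_\tau=z_\tau-\sqrt{\mu_\tau}$. By (c),
$$\Big(\frac{\partial\sqrt{\mu_\tau}}{\partial z_\sigma}\Big)^2=\frac{j_\sigma}{\mu_\tau}(\partial_\sigma\mu_\tau)^2\le C|\partial_\sigma\mu_\tau|. \tag{3.3}$$
If $\xi_\tau>0$, then $j_\tau/\mu_\tau\to1$. If $\xi_\tau=0$, then (a) gives $\mu_\tau\ge(\gamma_\tau-o(1))j_\tau$. There are thus three cases.

- If $\xi_\tau>0$, then $\partial g_\tau/\partial z_\tau=1-\gamma_\tau+o(1)$.
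- If $\xi_\tau=0$ and $\gamma_\tau=\alpha$, then $\partial g_\tau/\partial z_\tau\ge1-\sqrt\alpha-o(1)$. For $\alpha=0$ this uses the inequality in (3.3).
- If $\xi_\tau=0$ and $\gamma_\tau=\lambda$, then $|g_\tau|\ge(\sqrt\lambda-1-o(1))z_\tau$.

In each case, $|z_\tau-z'_\tau|\le C(|g_\tau(z)|+|g_\tau(z')|)$ for points differing only in coordinate $\tau$. For arbitrary points of the box, (a) and (3.3) then give
$$|z_\tau-z'_\tau|\le C(|g(z)|+|g(z')|)+C\sum_{\sigma\supsetneq\tau}|z_\sigma-z'_\sigma|+o(1)|z-z'|.$$
Downward induction on $|\tau|$ yields $|z-z'|\le C(|g(z)|+|g(z')|)$. If $z^*$ minimizes the Euclidean norm $|g|$ on the box, it follows that
$$|g(z)|\ge c|z-z^*|. \tag{3.4}$$
By (2.1), the sum $\sum_{\mathbf j}\prod_\tau\mathrm{Po}(\mu_\tau;j_\tau)$ is therefore bounded, and its terms with $|g|>R$ contribute $O(e^{-R^2/2})$.

The multinomial probability is this Poisson product multiplied by
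$$\mathrm{Po}\Big(n'-\sum\mu_\tau;\ n'-\sum j_\tau\Big)\Big/\mathrm{Po}(n';n').$$
This ratio is bounded. It tends to $1$ when $|g|\le R$, since then $\sum(\mu_\tau-j_\tau)=O(\sqrt L)=o(\sqrt n)$. So $\Sigma=O(1)$, and it remains to evaluate the Poisson sum.

**Step 3: summation.** Under the additional hypothesis, the third case above does not occur. Define $\tilde\mu_\tau$ from $\mu_\tau$ by freezing the coordinates $\sigma\not\supseteq\tau$ at $z^*$. By (a) and (3.3),
$$|\sqrt{\tilde\mu_\tau}-\sqrt{\mu_\tau}|=o(1)|z-z^*|.$$
Hence (3.4) persists, and by (2.2) the replacement changes the sum by $o(1)$.

Now sum out the variables in order of increasing $|\tau|$. When $j_\tau$ is summed, it occurs only in its own factor. So it suffices to show, uniformly in the other variables, that
$$\sum_{j_\tau}\mathrm{Po}(\tilde\mu_\tau;j_\tau)\to|1-\gamma_\tau|^{-1}.$$
By (a) and (b), the equation $\tilde\mu_\tau=j_\tau$ has a real solution $j^\circ=\xi_\tau L+o(\delta^{|\tau|}L)$ in the box. By Step 2, the terms with $|\sqrt{j_\tau}-\sqrt{j^\circ}|>R$ contribute $O(e^{-cR^2})$. Note also that $\delta^{|\tau|}L\ge L^{3/4}$.

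Take any sequence of values of the other variables, and pass to a subsequence on which $j^\circ$ converges in $[0,\infty]$. If the limit is infinite, Stirling's formula gives a Riemann sum for
$$(2\pi)^{-1/2}\int_{\mathbb R}e^{-(1-\gamma_\tau)^2x^2/2}\,dx=|1-\gamma_\tau|^{-1}.$$
If it is finite, then $\gamma_\tau=\alpha$ and $\tilde\mu_\tau\to a+\alpha j_\tau$ for some $a\ge0$, so (2.3) applies. ∎

**Lemma 3.5.** The number of small fixed sets has bounded moments of every order. The expected number of close pairs with $|S_1\triangle S_2|>u$ is at most $Ce^{-cu}$.

*Proof.* The first assertion follows from Lemmas 3.3 and 3.4 with $U=W=\emptyset$. A close pair lies in the box of a profile with $\Omega=\{1,2\}$ and all $y_\tau$ equal. Here $\mu_{\{a\}}$ vanishes when $j_{\{a\}}=0$, so $\mu_{\{a\}}=(\gamma_{\{a\}}+o(1))j_{\{a\}}$. Hence $|g|^2\ge c|S_1\triangle S_2|$, and the tail estimate of Step 2 applies. ∎

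**Theorem 3.1.** In Model 3.1 the following statements hold.

(i) If $\kappa>\kappa_c$, then $N=1$ whp and $\mathbb EN\to1$.

(ii) If $\kappa<\kappa_c$, then whp $N\ge2$, and every solution except the maximal one has a low or middle support. Moreover,
$$\mathbb EN\to1+\frac1{1-\alpha}+\frac1{\lambda-1}.$$

(iii) In both cases, whp the maximal solution has $n-o(n)$ nonzero entries, and NPA converges to it from every $x^0>0$ with $\mathcal A(x^0)^d\ge b$.

*Proof.* For $\kappa<\kappa_c$, Lemma 3.4 with $|\Omega|=1$ and Lemma 3.3 show that the expected numbers of low and middle sets tend to $1/(1-\alpha)$ and $1/(\lambda-1)$. Together with Lemmas 3.2 and 3.3, this proves the assertions on numbers and sizes for fixed sets. The expected number of fixed sets is bounded, so by Lemma 3.1 the expected number of unanchored ones tends to zero. Lemma 2.1 transfers the assertions to solutions.

For NPA we use three facts from [2, Algorithm 1, Lemma 3.4, Theorem 3.2]. Its iterates are nonnegative and satisfy $\mathcal Ax^d\ge b$. They converge to a solution. A positive entry $x_i$ is set to zero only if $(\mathcal Ay^d)_i\ge b_i$, where $y$ is the current iterate with $x_i$ replaced by $0$.

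Let $S$ be the set in Lemma 3.2(ii). While the iterate is positive on $S$, this test fails for every $i\in S$, because $b_i>0$ or row $i$ has an arc in $(S\setminus\{i\})^d$. So all iterates are positive on $S$. By Lemma 2.1(i) they dominate the maximal solution, which is therefore their limit. ∎

## 4 Limit Law and Convergence Analysis

Throughout this section $\kappa<\kappa_c$. A *cube of dimension $h$* is a family
$$\Big\{S\cup\bigcup_{i\in I}A_i:\ I\subseteq[h]\Big\},$$
where $S,A_1,\dots,A_h$ are pairwise disjoint and the $A_i$ are nonempty. We will show that the supports form cubes, whose dimensions are described by the following variables.

**Construction 4.1.** Let $q\in(0,1)$ solve $q=e^{\lambda(q-1)}$, and put
$$\theta=e^{-(\lambda-\alpha)(1-q)},\qquad\eta=\log\frac{1-\alpha q}{1-\lambda q},\qquad\nu_z=\frac{(\alpha e^{-\alpha})^z}{z}\sum_{i=0}^{z-1}\frac{z^i}{i!}\quad(z\ge1).$$
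Let $Z_1,\dots,Z_X$ be the points of a Poisson process on $\{1,2,\dots\}$ with intensities $\nu_z$. Define
$$\Lambda(x)=\sum_{h\ge0}\Lambda_hx^h=\frac{1-\alpha}{\lambda-1}\,e^{\eta(x-2)}\prod_{i=1}^X\big(2-(2-x)\theta^{Z_i}\big).$$
Given this process, let $Y_0,Y_1,\dots$ be independent Poisson variables with means $\Lambda_0,\Lambda_1,\dots$.

**Remark 4.1.** By the Borel–Tanner formula, a Poisson($\alpha$) branching process with $j$ ancestors has total size $z$ with probability $(j/z)\mathrm{Po}(\alpha z;z-j)$. Summing this against $\alpha^j/j$ gives $\nu_z$. In particular, $X$ is Poisson with mean $-\log(1-\alpha)$.

Let $\Omega=\{0,\dots,r\}$ with $r\ge0$. Call a tuple *regular* if it lies in the box of the profile
$$\xi_\Omega=t_--\kappa,\qquad\xi_{\{a\}}=t_+-t_-\quad(1\le a\le r),\qquad\xi_\tau=0\text{ otherwise}.$$
This describes one low set $S_0$ and $r$ middle sets, no two of which are close. Let $\mathbb Q(\mathcal E)$ be the expected number of regular tuples of fixed sets having property $\mathcal E$. By Lemma 3.4, the total mass of the measure $\mathbb Q$ tends to
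$$M_r=(\lambda-1)^{-r}(1-\alpha)^{r+1-2^{r+1}}.$$

Take a regular tuple and a set $U\subseteq[n]\setminus K$ of bounded size. A tail is *relevant* if it lies in some $(S_a\cup U)^d$. It is a *$U$-tail* if it is relevant and has an entry in $U$. There are $O(L^d)$ relevant tails and $O(L^{d-1})$ $U$-tails.

For $v\in U$ and a *colour* $\ell\in\Omega$, define $W(v,\ell)$ as follows. Its tails have exactly one position in $U$, and that entry is $v$. The types of the other entries intersect in $\Omega$ if $\ell=0$, and in $\{\ell\}$ if $\ell\ge1$. Uniformly on the box,
$$np|W(v,\ell)|\to\beta_\ell,\qquad\beta_0=\alpha,\quad\beta_1=\dots=\beta_r=\lambda-\alpha.$$
Call the remaining $U$-tails *exceptional*. Each has at least two positions in $U$, or an entry in some $V_\tau$ of size $o(L)$. So there are $o(L^{d-1})$ of them.

Call $U$ *self-feeding* if each of its rows has an arc at a $U$-tail. Call $U$ *clean* if, whenever a row outside $K$ has an arc at a $U$-tail, that tail is not exceptional and the row has no other relevant arc.

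**Lemma 4.1.** For fixed $u$, the $\mathbb Q$-integral of the number of self-feeding sets of size at most $u$ that are not clean tends to $0$.

*Proof.* There are $O(n^h)$ choices of a set $U$ of size $h$ and of its types. For any given tuple, each row of $U$ has an arc at a $U$-tail with probability $O(1/n)$, independently of all other rows. By Lemma 3.4, the total contribution of self-feeding sets is $O(1)$.

A second relevant arc in a row of $U$ costs a further factor $O(L/n)$, and an exceptional arc in such a row costs a factor $o(1)$. If a row $i\notin K\cup U$ has an arc at a $U$-tail and a second relevant arc, then $U\cup\{i\}$ is self-feeding and has the first of these defects. Finally, Lemma 3.4 gives the same limit for $W=\emptyset$ as for $W$ the set of exceptional tails. So exceptional arcs in rows outside $K\cup U$ also contribute $o(1)$. ∎

A *switch* of a fixed set $S$ is an inclusion-minimal nonempty set $A$ for which $S\triangle A$ is fixed. Let $D_u(S)$ be the number of switches of size at most $u$. When $U$ is clean, call $i\notin K$ a *child of $v\in U$ of colour $\ell$* if row $i$ has an arc in $W(v,\ell)$. Each index then has at most one parent.

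**Lemma 4.2.** Consider a regular tuple of fixed sets.

(i) Any union of sets $A$, each with $S_a\triangle A$ fixed for some $a$, is self-feeding.

(ii) Let $U$ be clean. A subset of $U$ is a switch of $S_a$ exactly when it consists of a cycle of the parent map with colours in $\{0,a\}$ and all its descendants through these colours. These switches are pairwise disjoint, and each lies inside or outside $S_a$. For $A\subseteq U$, the set $S_a\triangle A$ is fixed exactly when $A$ is a union of them.

*Proof.* (i) An index $i\in A$ belongs to exactly one of the fixed sets $S_a$ and $S_a\triangle A$. So row $i$ has an arc in the $d$-th power of one of them and none in that of the other. The tail of this arc lies in $(S_a\cup A)^d$ and meets $A$.

(ii) Let $A\subseteq U$. A child of $v$ of colour $\ell$ belongs to $\Phi(S_a\triangle A)$ exactly when $\ell\in\{0,a\}$ and $v\in S_a\triangle A$. For all other indices, membership does not depend on $A$. Hence
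$$\Phi(S_a\triangle A)=S_a\triangle\{\text{children of colour }0\text{ or }a\text{ of elements of }A\}.$$
So $S_a\triangle A$ is fixed exactly when $A$ equals its own set of such children. Decomposing $A$ into the components of the parent map gives the description. The case $A=\emptyset$ shows that a child of colour $0$ or $a$ lies in $S_a$ exactly when its parent does. ∎

**Lemma 4.3.** For $x_0,\dots,x_r\in[0,1]$,
$$\lim_{u\to\infty}\lim_{n\to\infty}\int\prod_{a=0}^r(x_a/2)^{D_u(S_a)}\,d\mathbb Q=\mathbb E\Big[x_0^X\prod_{a=1}^r\Lambda(x_a)\Big].$$

*Proof.* A joint moment of the $D_u(S_a)$ counts lists $A_1,A_2,\dots$, where $A_t$ is a switch of $S_{a_t}$ of size at most $u$. By Lemmas 4.1 and 4.2(i), requiring their union $U$ to be clean, or dropping that requirement later, changes the count by $o(1)$.

Record the *diagram* formed by the list, the parent map $f:U\to U$ and the colours $\ell(i)$. It must have the shape described in Lemma 4.2(ii). Its realization imposes three conditions.

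1. Each row $i\in U$ has its only relevant arc in $W(f(i),\ell(i))$. This has probability $(\beta_{\ell(i)}+o(1))/n$.
2. The rows outside $K\cup U$ are consistent and avoid $W(v,\ell)$ for all $(v,\ell)\in P:=\bigcup_tA_t\times\{0,a_t\}$. For given types on $U$, Lemma 3.4 shows that the sum of this probability over tuples tends to $M_r\prod_{(v,\ell)\in P}e^{-\beta_\ell}$.
3. The rows of $U$ are consistent. This means that $\tau(i)=\tau(f(i))$ if $\ell(i)=0$, and $\tau(i)=\tau(f(i))\cap\{\ell(i)\}$ otherwise.

In condition 3, the types on the cycles determine all the others. Every cycle lies in a switch, so it uses at most one nonzero colour. A cycle of colour $0$ carries an arbitrary common type, which gives $\chi=2^{r+1}$ choices. A cycle using a colour $a\ge1$ carries the type $\emptyset$ or $\{a\}$, which gives $\chi=2$ choices. The moment therefore tends to
$$M_r\sum_h\frac1{h!}\sum_{\text{diagrams on }[h]}\ \prod_{\text{cycles}}\chi\ \prod_{i=1}^h\beta_{\ell(i)}\prod_{(v,\ell)\in P}e^{-\beta_\ell}. \tag{4.1}$$

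Compare this with a Poisson process of coloured cycles. A colour word $(\ell_1,\dots,\ell_j)$ using at most one nonzero colour has intensity $\chi\beta_{\ell_1}\cdots\beta_{\ell_j}/j$. Every vertex independently receives a Poisson($\beta_\ell$) number of further children of each colour $\ell$, recursively. Let $D_{a,u}$ count the cycles with colours in $\{0,a\}$ that, together with their descendants through these colours, have at most $u$ vertices.

A Poisson($\beta$) variable has factorial moments $\beta^h$, and equals $h$ with probability $\beta^he^{-\beta}/h!$. Counting the same diagrams in this process shows that (4.1) is $M_r$ times the corresponding joint moment of the $D_{a,u}$. Each $D_{a,u}$ is Poisson, so these moments determine the joint law. Thus $(D_u(S_a))_a$ converges to $(D_{a,u})_a$ in distribution under the normalized measure $\mathbb Q$.

Now let $u\to\infty$. By Remark 4.1, the cycles of colour $0$ whose family through colour $0$ has size $z$ have intensity $2^{r+1}\nu_z$. Such a cycle is always counted for $a=0$. The total offspring in colours $0$ and $a\ge1$ is Poisson($\lambda$), with extinction probability $q$. So the cycle is counted for each $a\ge1$ independently, with probability $\theta^z$.

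A cycle that uses a colour $a\ge1$ can be counted only for $a$. Those counted have total intensity
$$2\sum_{j\ge1}(\lambda^j-\alpha^j)q^j/j=2\eta.$$
The required limit is therefore
$$M_r(1-\alpha)^{2^{r+1}}\exp\Big\{x_0\sum_z\nu_z\prod_{a=1}^r\big(2-(2-x_a)\theta^z\big)+\eta\sum_{a=1}^r(x_a-2)\Big\}.$$
The prefactor equals $(1-\alpha)^{r+1}(\lambda-1)^{-r}$. The lemma follows from the identity $\mathbb E\prod_i\psi(Z_i)=(1-\alpha)\exp\sum_z\nu_z\psi(z)$ for bounded $\psi$. ∎

**Theorem 4.1.** In Model 3.1, let $\kappa<\kappa_c$. Whp the supports of the nonnegative solutions of (1.1) consist of

- one set of size $n-o(n)$,
- one cube of low sets, of dimension $X^{(n)}$, and
- for each $h\ge0$, a number $Y_h^{(n)}$ of cubes of middle sets of dimension $h$.

Sets in different cubes intersect in $(t_-+o(1))L$ elements. The vector $(X^{(n)},Y^{(n)}_0,Y^{(n)}_1,\dots)$ converges in distribution to $(X,Y_0,Y_1,\dots)$, and
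$$N\ \xrightarrow{\ \mathrm{law}\ }\ 1+2^X+\sum_{h\ge0}2^hY_h .$$

*Proof.* As in Theorem 3.1, it suffices to consider fixed sets. Fix $r$, and let $G_u$ be the event that

- no tuple of at most $r+2$ small fixed sets is atypical, and a low set exists;
- there are at most $u$ small fixed sets, and close sets differ in at most $u$ indices;
- for all regular tuples of one or two fixed sets, every self-feeding set of size at most $u^2$ is clean.

By Lemmas 3.3, 3.5 and 4.1, $\lim_{u}\limsup_n\mathbb P(G_u^c)=0$.

On $G_u$, two small fixed sets that are not close differ in at least $cL$ indices. So for large $n$ closeness is an equivalence relation, the low sets form one class, and different classes have the stated intersections. The regular tuples of fixed sets are exactly those made of a low set and $r$ middle sets from distinct classes.

Take a small fixed set $S$. It belongs to a regular tuple of one or two fixed sets. The union $U$ of all $S\triangle S'$, with $S'$ close to $S$, is self-feeding and has at most $u^2$ elements, so it is clean. By Lemma 4.2, the class of $S$ is a cube of dimension $D_u(S)$. This proves the structural assertions. When they fail, set $X^{(n)}$ and all $Y_h^{(n)}$ to zero.

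A cube of dimension $h$ has $2^h$ members. Hence, on $G_u$,
$$x_0^{X^{(n)}}\sum_{\substack{\mathcal C_1,\dots,\mathcal C_r\\\text{distinct middle cubes}}}\prod_{a=1}^rx_a^{\dim\mathcal C_a}=\sum_{\substack{\text{regular tuples}\\\text{of fixed sets}}}\ \prod_{a=0}^r(x_a/2)^{D_u(S_a)}.$$
Both sides have bounded second moments, by Lemma 3.5. So $G_u^c$ contributes $O(\mathbb P(G_u^c)^{1/2})$ to their expectations. By Lemma 4.3, the expectation of the left side tends to $\mathbb E[x_0^X\prod_{a\ge1}\Lambda(x_a)]$ on $[0,1]^{r+1}$.

These power series have nonnegative coefficients, so their coefficients converge. That is, for each $j$, the joint factorial moments of $(Y_h^{(n)})$ on the event $X^{(n)}=j$ converge to those of $(Y_h)$ on the event $X=j$. On the latter event the means $\Lambda_h$ are at most $C2^j$, so the moments determine the law. This proves the joint convergence.

Finally, $\mathbb E\sum_h2^hY_h^{(n)}$ is bounded. So a middle cube of dimension above $H$ exists with probability $O(2^{-H})$, and the convergence of $N$ follows. ∎

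## 5 Numerical Values

The two extremal solutions are all the nonnegative solutions exactly when $N\le2$. For $\kappa<\kappa_c$, Theorem 4.1 gives
$$\mathbb P(N=2)\to(1-\alpha)\exp\Big\{-\frac{(1-\alpha)(1-\lambda q)}{(\lambda-1)(1-\alpha q)}\Big\}.$$
Table 1 evaluates the limits from the formulas. It does not report simulations.

**Table 1.** Limiting values below the threshold.

| $m$ | $\kappa$ | $\alpha$ | $\lambda$ | $\lim\mathbb EN$ | $\lim\mathbb P(N=2)$ |
|---|---|---|---|---|---|
| 3 | 0 | 0 | 2 | 3 | 0.552 |
| 3 | 3/16 | 0.5 | 1.5 | 5 | 0.312 |
| 3 | 0.24 | 0.8 | 1.2 | 11 | 0.135 |
| 4 | 0 | 0 | 3 | 5/2 | 0.663 |
| 5 | 0 | 0 | 4 | 7/3 | 0.736 |

For $m=3$ and $\kappa=0$, about 45% of large systems thus have a sparse solution that is neither minimal nor maximal.

**Example 5.1.** The last experiment in [2] uses $m=3$, $n=200$ and density $0.4$ for both $\mathcal B$ and $b$, which is far above the threshold. With independently placed zeros, $\mathbb P(\Phi(K)\ne[n])\le n(1-p)^{k^d}$. For these $m$, $n$ and $p$, this is below $10^{-19}$ once $k\ge10$. Outside that event the nonnegative solution is unique and positive. To compare solvers by the sparsity of the solutions they find, third-order test problems from Model 3.1 should have $knp<1/4$.

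## 6 Conclusion

We have determined the limit law of the number of nonnegative solutions of (1.1) in Model 3.1. The worst case is exponential in $n$, but the typical number is bounded, and its law depends only on $m$ and $\kappa$. The results do not cover $\kappa=\kappa_c$, bounded $k$, or a bounded mean number of nonzero entries per row. The proof that middle solutions exist is nonconstructive, and we do not know whether they can be found in polynomial time.
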